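\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\ground}{\mathit{ground}}
\newcommand{\comp}{\mathit{comp}}
\newcommand{\Call}{\mathit{Call}}
\newcommand{\Neg}{\mathit{Neg}}

\title{A Short Proof of Termination of Strongly Bounded Queries\\
in Hierarchies of Acceptable Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Bossi, Cocco, Etalle and Rossi proved that a hierarchy of general logic
programs, each acceptable wrt.\ its own level mapping and a common complete
model, terminates under LDNF-resolution on every strongly bounded query.
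We give a short proof which only compares a query with its immediate
successor. Each literal receives a weight, made of the index of its module
and a possibly infinite bound on its level, and the multiset of these weights
serves as a termination measure. The proof needs no computed answers, no
decomposition of derivations and no induction on the hierarchy. The same
comparison gives their two-module theorem, where the lower module need not be
acceptable but is assumed to terminate on the queries which arise.
\end{abstract}

\section{Introduction}

Large logic programs are built in layers, and it is natural to want
termination proofs which respect these layers. Ideally each module comes with
its own measure of progress, chosen without regard to the measures of the
modules it calls.

For the leftmost selection rule, the basic method is due to \citet{AP93}.
One shows that the program is \emph{acceptable}: a level mapping decreases from
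the head of each ground clause to those body literals which, according to a
model, can be reached. The modular methods of \citet{AP94} and \citet{Mar96}
treat parts of a program separately, but impose inequalities between the
levels used in different parts. \citet{BCER02} dispensed with such
inequalities. Their main result, Theorem~13 of their paper, concerns a
hierarchy of modules with negation, each acceptable wrt.\ its own level mapping
and a complete model of the whole program. It states that a query terminates
if it is \emph{strongly bounded}, that is, if every atom it calls is bounded
wrt.\ the level mapping of the module defining that atom. Their proof reduces
termination to atomic calls, treats two modules by induction on levels, and
then proceeds by induction on the number of modules.

We prove the same theorem by examining a single resolution step. We go back to
the multiset measure of \citet{AP93}, which records a bound for each literal of
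a query. At first sight this measure is not available here, because a literal
waiting to be selected may have no finite bound. Our observation is that such a
literal can simply be given the bound $\infty$. Finiteness matters only for
the literal being resolved, and this is exactly what strong boundedness
provides. If the index of the module is compared before the bound, the literals
passed to lower modules are lighter than their caller even when their bound
is $\infty$.

Section~\ref{sec:prel} fixes the definitions. Section~\ref{sec:main} proves the
theorem. Section~\ref{sec:iter} adapts the argument to the two-module theorem
of Bossi et al., which is not needed for the main result.
Section~\ref{sec:comp} compares the two proofs, and Section~\ref{sec:concl}
discusses the work on which ours draws.

\section{Preliminaries}
\label{sec:prel}

The notions below are those of \citet{BCER02}; see \citet{Llo87} for
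background. A query is a finite sequence of literals, and a program is a finite
set of clauses $H\leftarrow\bB$, with $H$ an atom and $\bB$ a query. Ground
instances are taken in a fixed language which contains a constant and all the
symbols of the programs and queries considered. The ground instances of the
clauses of $P$ form the set $\ground(P)$.

\subsection{LDNF-Resolution}

LDNF-resolution is SLDNF-resolution with the leftmost selection rule. Given a
program $P$, we say that a ground atom \emph{fails} if it has a finitely failed
LDNF-tree. Floundering, the selection of a non-ground negative literal, ends a
derivation and does not count as failure.

Take the LDNF-tree of $P\cup\{Q\}$ and attach, recursively, each subsidiary
tree to the node which calls it. The nodes of the resulting finitely branching
tree are the \emph{descendants} of $P\cup\{Q\}$. Its edges, which we call
\emph{steps}, are of three kinds.
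\begin{itemize}
\item \emph{Resolution:} from $A,\bK$ to $(\bB,\bK)\theta$, where
  $H\leftarrow\bB$ is a renamed clause of $P$ and $\theta$ is an mgu of the
  atoms $A$ and $H$.
\item \emph{Subsidiary:} from $\neg A,\bK$ to $A$, where $A$ is ground.
\item \emph{Negation as failure:} from $\neg A,\bK$ to $\bK$, where $A$ is
  ground and fails.
\end{itemize}
A derivation counts as infinite also when one of its subsidiary computations
diverges. Thus \emph{all LDNF-derivations of $P\cup\{Q\}$ are finite} exactly
when the tree of descendants has no infinite branch. We write $\Call_P(Q)$ for
the set of first literals of descendants.

\subsection{Hierarchies, Acceptability and Strong Boundedness}

A relation, or a literal with that relation, is \emph{defined in} a program if
the relation occurs in the head of one of its clauses.

\begin{definition}[Hierarchy]
The program $P=R_1\cup\dots\cup R_n$ is a \emph{hierarchy} of the
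\emph{modules} $R_1,\dots,R_n$ if, for $i<j$, no relation defined in $R_j$
occurs in $R_i$.
\end{definition}

Let $\Neg^*_P$ be the least set of relations which contains those occurring in
negative literals of $P$ and which, together with the head relation of a
clause, contains the relations of its body. Let $P^-$ consist of the clauses of
$P$ with head relation in $\Neg^*_P$, and let $\comp(P^-)$ be its Clark
completion over the relations of $\Neg^*_P$.

\begin{definition}[Complete Model]
A \emph{complete model} of $P$ is a model of $P$, not necessarily a Herbrand
one, whose restriction to $\Neg^*_P$ satisfies $\comp(P^-)$.
\end{definition}

A \emph{level mapping} $|\ |$ assigns a natural number to each ground atom, and
$|\neg A|=|A|$. An atom is \emph{bounded} wrt.\ $|\ |$ if its ground instances
have only finitely many levels.

\begin{definition}[Acceptable Module]
Let $M$ be a complete model of $P$. A module $R$ of $P$ is \emph{acceptable}
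wrt.\ $|\ |$ and $M$ if $|A|>|L_j|$ whenever $A\leftarrow L_1,\dots,L_m$ is in
$\ground(R)$, $1\le j\le m$, and $M\models L_1,\dots,L_{j-1}$.
\end{definition}

\begin{definition}[Strongly Bounded Query]
A query $Q$ is \emph{strongly bounded} wrt.\ a hierarchy
$P=R_1\cup\dots\cup R_n$ and level mappings $|\ |_1,\dots,|\ |_n$ if, for each
$i$, every atom of $\Call_P(Q)$ defined in $R_i$ is bounded wrt.\ $|\ |_i$.
\end{definition}

\subsection{Two Classical Facts}
\label{sec:facts}

The first fact is the soundness of negation as failure \citep{Cla78,Llo87}:
\emph{if a ground atom $A$ has a finitely failed SLDNF-tree in a program $S$,
then $\comp(S)\models\neg A$.}

\begin{remark}
\label{rem:naf}
Let $M$ be a complete model of $P$, and let $\neg A$ occur in a clause of
$\ground(P)$. If $A$ fails, then $M\models\neg A$. Indeed, the relation of $A$
is in $\Neg^*_P$, so the computation of $A$ uses only clauses of $P^-$, and we
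may take $S=P^-$.
\end{remark}

The second fact concerns finite multisets over a well-ordered set. Write
$X\succ Y$ if $Y$ is obtained from $X$ by one or more replacements of an
element with finitely many (possibly zero) smaller elements. Then \emph{$\succ$
is well-founded} \citep{DM79}. To see this, take an infinite sequence of
replacements and make each replaced occurrence the parent of those which
replace it. The resulting forest is infinite, has finitely many roots and is
finitely branching. By K\"onig's lemma it has an infinite branch, which is a
descending sequence in a well-ordered set.

\section{Hierarchical Termination}
\label{sec:main}

Fix a hierarchy $P=R_1\cup\dots\cup R_n$, a complete model $M$ of $P$ and level
mappings $|\ |_1,\dots,|\ |_n$. The \emph{index} of a literal is the unique $i$
such that it is defined in $R_i$, or $0$ if there is none. We let $|\ |_0$ be
identically zero. Since $P$ is a hierarchy, no body literal of a clause has a
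greater index than the head.

Call a ground literal \emph{passable} if it is an atom true in $M$, or the
negation of an atom which fails. By Remark~\ref{rem:naf},
\begin{equation}
\label{eq:pass}
\text{every passable body literal of a clause of $\ground(P)$ is true in $M$.}
\end{equation}

\begin{definition}[Weight]
Let $Q=L_1,\dots,L_m$. The \emph{weight} of $L_j$ in $Q$ is the pair $(i,s)$,
where $i$ is the index of $L_j$ and
\[
s=\sup\left\{\,|L'_j|_i+1 \;\middle|\;
\begin{array}{l}
L'_1,\dots,L'_m \text{ is a ground instance of } Q\\
\text{and } L'_1,\dots,L'_{j-1} \text{ are passable}
\end{array}\right\}
\in\mathbb{N}\cup\{\infty\},
\]
with $\sup\emptyset=0$. We write $W(Q)$ for the multiset of the $m$ weights.
\end{definition}

Weights are compared lexicographically. This is a well-ordering of
$\{0,\dots,n\}\times(\mathbb{N}\cup\{\infty\})$. Observe that $W(Q)$ is defined
for every query, bounded or not.

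\begin{lemma}
\label{lem:step}
Consider a step from $Q$ to $Q'$.
\begin{enumerate}
\item[(a)] If it is a subsidiary step, then $W(Q')$ is a submultiset of $W(Q)$.
\item[(b)] If it is a negation as failure step, then $W(Q')$ is $W(Q)$ with the
  weight of the selected literal removed.
\item[(c)] If it resolves an atom $A$ with a clause of $R_i$, then the weights
  of the literals inherited from $Q$ do not increase.
\item[(d)] If, in case (c), $R_i$ is acceptable wrt.\ $|\ |_i$ and $M$, and $A$
  is bounded wrt.\ $|\ |_i$, then each literal introduced by the clause weighs
  less in $Q'$ than $A$ does in $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a) and (b) we have $Q=\neg A,\bK$ with $A$ ground. For (a), the weight of
$A$ in $Q'$ is that of $\neg A$ in $Q$. For (b), $\neg A$ is ground and
passable, so deleting it changes no other weight.

For (c) and (d), let $Q=A,\bK$ and $Q'=(\bB,\bK)\theta$, where
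$H\leftarrow\bB$ is the clause used. Consider any ground instance $\bB',\bK'$
of $Q'$. By grounding also the remaining variables of $A\theta=H\theta$, we get
an atom $A'$ such that
\[
A'\leftarrow\bB' \text{ is in } \ground(R_i)
\qquad\text{and}\qquad
A',\bK' \text{ is a ground instance of } Q.
\]

(c) Suppose that a literal of $\bK'$ is preceded in $\bB',\bK'$ only by
passable literals. Then $M\models\bB'$ by (\ref{eq:pass}), so $M\models A'$
because $M$ is a model of $P$. Hence the literal is preceded only by passable
literals in $A',\bK'$ too. So every number which enters the supremum for an
inherited literal in $Q'$ also enters its supremum in $Q$. The index is
unchanged.

(d) Since $A$ is bounded and comes first in $Q$, its weight is $(i,s)$ with
$1\le s<\infty$. A literal of $\bB\theta$ with index below $i$ weighs less,
whatever its second component. Any other literal of $\bB\theta$ has index $i$.
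If its instance $L'$ in $\bB'$ is preceded only by passable literals, then
(\ref{eq:pass}) and acceptability give
\[
|L'|_i+1\;\le\;|A'|_i\;\le\;s-1 .
\]
So its weight is at most $(i,s-1)$.
\end{proof}

The main theorem of \citet{BCER02} follows at once.

\begin{theorem}
\label{thm:main}
Let $P=R_1\cup\dots\cup R_n$ be a hierarchy, $M$ a complete model of $P$, and
$|\ |_1,\dots,|\ |_n$ level mappings. Assume that
\begin{itemize}
\item each module $R_i$ is acceptable wrt.\ $|\ |_i$ and $M$,
\item the query $Q$ is strongly bounded wrt.\ $P$ and $|\ |_1,\dots,|\ |_n$.
\end{itemize}
Then $P\cup\{Q\}$ has only finite LDNF-derivations.
\end{theorem}

\begin{proof}
By strong boundedness, Lemma~\ref{lem:step}(d) applies to every resolution step
in the tree of descendants. So the lemma shows that $W$ never increases along a
branch, and that it strictly decreases at every step other than a subsidiary
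one. A subsidiary step leads to an atom, so no two of them are consecutive.
Since $\succ$ is well-founded, every branch is finite.
\end{proof}

Infinite weights do occur under the hypotheses of the theorem.

\begin{example}
We borrow a program from Section~6 of \citet{BCER02}:
\[
\begin{array}{ll}
R_1: & \mathtt{q(0).}\qquad \mathtt{q(s(Y))\leftarrow q(Y).}\\[1mm]
R_2: & \mathtt{r(0,0).}\qquad \mathtt{r(s(X),Y).}\qquad
       \mathtt{p(X)\leftarrow r(X,Y),\,q(Y).}
\end{array}
\]
Let $M$ be the Herbrand model in which every atom is true. Let
$|\mathtt{q}(t)|_1$ count the occurrences of $\mathtt{s}$ in $t$, and put
$|\mathtt{r}(t,u)|_2=0$ and $|\mathtt{p}(t)|_2=1$. Both modules are acceptable.
The query $\mathtt{p(0)}$ is strongly bounded, and its only derivation is
measured as follows.
\[
\begin{array}{l|l}
\text{query} & W\\ \hline
\mathtt{p(0)} & \{(2,2)\}\\
\mathtt{r(0,Y),\,q(Y)} & \{(2,1),\,(1,\infty)\}\\
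\mathtt{q(0)} & \{(1,1)\}\\
\text{empty} & \emptyset
\end{array}
\]
The query $\mathtt{p(s(0))}$ is not strongly bounded. It selects
$\mathtt{q(Y)}$ while its weight is still $(1,\infty)$, and from then on every
step with the recursive clause reproduces this weight.
\end{example}

\section{Extending a Terminating Module}
\label{sec:iter}

The iterative method of \citet{BCER02} rests on their Theorem~9, in which the
lower of two modules is assumed to terminate instead of being acceptable. We
obtain it by counting only the weights of the upper module.

\begin{theorem}
\label{thm:two}
Let $P=R_1\cup R_2$ be a hierarchy, $M$ a complete model of $P$, and $Q$ a
query. Assume that
\begin{itemize}
\item $R_2$ is acceptable wrt.\ a level mapping $|\ |_2$ and $M$,
\item every atom of $\Call_P(Q)$ defined in $R_2$ is bounded wrt.\ $|\ |_2$,
\item for every descendant $Q'$ of $P\cup\{Q\}$, $R_1\cup\{Q'\}$ has only
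  finite LDNF-derivations.
\end{itemize}
Then $P\cup\{Q\}$ has only finite LDNF-derivations.
\end{theorem}

\begin{proof}
Take $|\ |_1$ identically zero, and let $W_2$ be the part of $W$ formed by the
weights of index $2$. A clause of $R_1$ introduces no literal of index $2$. So,
by Lemma~\ref{lem:step}, $W_2$ never increases along a branch, and it strictly
decreases at every non-subsidiary step which selects a literal of index $2$.

Suppose that there is an infinite branch. It contains only finitely many such
steps. A subsidiary step on a literal of index $2$ is immediately followed by
one of them. Hence, from some descendant $Q'$ on, no selected literal is
defined in $R_2$. The computation of an atom not defined in $R_2$ uses only
clauses of $R_1$; in particular, such a ground atom fails in $P$ iff it fails
in $R_1$. So the rest of the branch is an infinite branch for $R_1\cup\{Q'\}$,
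against the third assumption.
\end{proof}

Theorem~9 of \citet{BCER02} makes the boundedness and termination assumptions
for a whole class of queries closed under descendants and non-empty prefixes.
Such a class contains the descendants and the calls of each of its members, so
Theorem~\ref{thm:two} applies to every query in it.

\section{Comparing with the Original Proof}
\label{sec:comp}

Theorem~\ref{thm:main} has the hypotheses and the conclusion of Theorem~13 in
\citet{BCER02}. In particular it allows recursion through negation,
floundering, and arbitrary negative literals in the query. The last point is
the reason why passable negative literals are defined by failure and not by
truth in $M$: the query may negate a relation outside $\Neg^*_P$, on which $M$
need not agree with finite failure.

The original proof, the only one of the full theorem known to us, has the
following ingredients.
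\begin{enumerate}
\item Derivations are decomposed. Termination of a query is reduced to that of
  its calls, each run alone (their Proposition~1). Termination of a clause body
  is reduced to that of each of its literals under every computed answer for
  the preceding ones.
\item Soundness of computed answers is used to apply acceptability to these
  instantiated literals.
\item The two-module theorem is proved for closed classes of queries, by
  induction on the maximal level of an atom.
\item The hierarchy is treated by a second induction, on $n$. This uses that
  strongly bounded queries form a closed class, and that strong boundedness
  passes to the lower part of the hierarchy (their Remark~11).
\end{enumerate}

Section~\ref{sec:main} replaces all four by Lemma~\ref{lem:step}, which
involves one clause and one unifier. No call is taken out of its query and no
module is run alone, so strong boundedness is used only for the given query and
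program. No invariant has to be propagated either, since $W$ is defined on all
queries.

Both proofs rely on Clark's soundness results, of which we need only the
statement about failed ground atoms. The one tool we add is the multiset
ordering, whose well-foundedness was proved in Section~\ref{sec:facts}. We use
no earlier termination theorem for logic programs.

\section{Conclusions}
\label{sec:concl}

For a hierarchy of modules which are acceptable wrt.\ a common complete model,
termination of strongly bounded queries follows from a single measure on
queries, checked one step at a time.

Most of this measure is inherited. Measuring a query by the multiset of the
bounds of its atoms goes back to \citet{Bez93}. \citet{AP93} restricted each
bound to the ground instances in which the preceding literals are true in a
model, and parts (c) and (d) of Lemma~\ref{lem:step} follow the pattern of
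their analysis of a resolution step.

The closest modular argument we know is that of \citet[Theorem~5.5]{Mar96}. She
splits a program into an acceptable upper part and an acyclic lower part, and
orders pairs of multisets lexicographically. This amounts to comparing the
module before the level, as we do. In her proof, as in that of Apt and
Pedreschi, all the bounds are finite and must be shown to remain so, and her
inequality between the levels of the two parts is used for this purpose. What
we add is that the waiting literals may have infinite bounds. This removes both
the invariant and the inequality, and leaves only a condition on selected
atoms, which is strong boundedness.

The value $\infty$ also appears in the extended level mappings surveyed by
\citet{PRS02}. There it is given to ground atoms in order to exclude them from
the termination claim, whereas here every ground atom has a finite level.
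\citet{DS02} study acceptability of definite programs wrt.\ general
well-founded orderings. They note that the dependency relation can order atoms
which are not mutually recursive, and they show that a mere upper bound in such
an ordering does not ensure termination. In agreement with this,
Lemma~\ref{lem:step}(d) uses that the selected atom has a ground instance of
greatest level. Other approaches to modular termination with natural level
mappings, for definite programs, are those of \citet{EBC99} and \citet{MK04}.

\end{document}
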